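# Small Deformations Cannot Be Untangled by Kernels or Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a fixed image representation can make the small deformations of any two distinct images linearly separable. This is a central aim of scattering transforms and convolutional kernels, and we prove that it cannot be met at a reasonable cost. For images of resolution $N$ under vanishingly small deformations and noise, (i) every kernel needs RKHS norm $\exp(N^{c/\log\log N})$ on some two-class tasks, (ii) every finite-dimensional representation needs as many features, even when no margin is required, and (iii) one convolutional network of polynomial size solves all these tasks by changing only its first-layer biases. For a range of smaller perturbations, we determine the optimal norm and dimension up to constants in the second exponent.

## 1 Introduction

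The label of an image is rarely changed by a slight warping or by a little noise. When annotated data is scarce, a common way to exploit this fact is to fix a representation $\Phi$ in advance and to learn only a linear classifier on top of it. Scattering transforms (Mallat, 2012; Bruna & Mallat, 2013), convolutional kernels (Bietti & Mairal, 2019) and frozen pretrained networks are all used in this way. The hope is that $\Phi$ linearizes deformations (Mallat, 2016) or, in the language of neuroscience, untangles them (DiCarlo & Cox, 2007).

Bietti et al. (2019) built a regularization method on this idea. They control a network through its norm in the reproducing kernel Hilbert space (RKHS) of a stable kernel, and they estimate this norm from below with additive perturbations and deformations. They also suggested that separating neighborhoods of the training examples may take a much larger norm than separating the examples themselves. This leaves a basic question open. Is there *any* kernel for which classifiers that resist noise and deformations have moderate norm?

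In this paper, we show that there is none, already for training sets of two images. The obstruction survives when the norm is ignored. Unless the number of features is nearly exponential in the resolution, the convex hulls of the two classes intersect.

**Summary of the contributions.**

- We prove a nearly exponential lower bound on the RKHS norm needed to classify two deformable templates, valid for every kernel.
- We prove the same bound on the dimension of any representation that makes such classes linearly separable, with no assumption on margin, precision or continuity.
- We give upper bounds. They show that our estimate is sharp for a range of perturbation sizes, and that adapting the first layer of a network is superpolynomially more efficient than adapting the last one.

**Related work.** The stability of specific representations was studied by Mallat (2012) and Bietti & Mairal (2019). Getter & Trapasso (2026) exhibit a trade-off between resolution and robustness within wave-packet scattering. Langer & Schmidt-Hieber (2022) analyze two-template classification under shifts and rescalings. Lower bounds against all linear embeddings are known for other problems, such as parities and single neurons (Ben-David et al., 2002; Forster, 2002; Yehudai & Shamir, 2019; Kamath et al., 2020). We know of no earlier superpolynomial bound of this kind for deformable templates.

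Our closest technical relatives concern edit distance. Fourier analysis of shifts combined with noise was used by Khot & Naor (2006), Krauthgamer & Rabani (2009) and Andoni & Krauthgamer (2010), and nested shifts by Andoni et al. (2010). Recent preprints (OpenAI, 2026a,b) match the $\ell_1$ distortion bound of Ostrovsky & Rabani (2007) for strings of length $N$. The idea of nesting periodic words should be credited to this line of work. Those distortions are $N^{o(1)}$, whereas our bounds are superpolynomial and also cover separation without a margin.

To remove the margin we use the normalization of Forster (2002). As in Razborov & Sherstov (2010), this requires a comparison with the uniform distribution. We obtain it by extrapolating in the noise level, a device known from population recovery (Moitra & Saks, 2013). Our upper bounds adapt tree-structured matching (Felzenszwalb & Huttenlocher, 2005) and its subsampling by Andoni et al. (2010).

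## 2 Linear Classification of Deformable Templates

In this section, we define the classification problem and state our lower and upper bounds. All proofs are in the appendix.

### 2.1 Templates, classes and representations

Let $\mathcal X$ be the set of measurable images $z:\mathbb T^2\to[-1,1]$, where $\mathbb T^2=(\mathbb R/\mathbb Z)^2$. A *template of resolution $N$* is an $N$-Lipschitz image. A *deformation* is a periodic Lipschitz map $\tau:\mathbb R^2\to\mathbb R^2$, with Lipschitz constant $\|\nabla\tau\|_\infty$. It acts by $x_\tau(u)=x(u-\tau(u))$. The *class* of a template $x$ is
$$
\mathcal C_\epsilon(x)=\{z\in\mathcal X:\ \|z-x_\tau\|_2\le\epsilon\ \text{ for some }\tau\text{ with }\|\tau\|_\infty\le\epsilon,\ \|\nabla\tau\|_\infty\le\epsilon\}.
$$
A pair of templates $(x,y)$ is *well separated* if
$$
\|x_\tau-y\|_2\ge \tfrac1{10}\qquad\text{for every }\tau\text{ with }\|\nabla\tau\|_\infty\le\tfrac12 .
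$$
The two templates thus remain different under deformations much larger than those that define the classes. A function $f$ *solves* the pair if $f\ge1$ on $\mathcal C_\epsilon(x)$ and $f\le-1$ on $\mathcal C_\epsilon(y)$.

A *representation* is any map $\Phi$ from $\mathcal X$ to a Hilbert space. When we discuss norms, we assume $K(z,z)=\|\Phi(z)\|^2\le1$, and we write $\|f\|_{\mathcal H}$ for the RKHS norm of $f=\langle w,\Phi(\cdot)\rangle$. Without deformations, an affine function of the image with bounded norm would solve every well separated pair.

### 2.2 Lower bounds for all representations

**Theorem 1 (Deformations cannot be untangled).** *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $e^{-\sqrt{\log N}}\le\epsilon\le1/200$, and set*
$$
\lambda=\log\frac{\log N}{\epsilon},\qquad 
\kappa=\exp\left(c\,\frac{\log N}{\lambda}\,\log\Big(2+\frac{\lambda}{\log\log N}\Big)\right).
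$$
*There is a random well separated pair $(x,y)$ of templates of resolution $N$, together with finitely supported distributions $P_x$ on $\mathcal C_\epsilon(x)$ and $P_y$ on $\mathcal C_\epsilon(y)$, such that the following hold.*

*(a) For every representation with $\|\Phi\|\le1$, with probability at least $1-e^{-\kappa}$,*
$$
\|\mathbb E_{P_x}\Phi-\mathbb E_{P_y}\Phi\|\le e^{-\kappa}.
$$
*In that case, every $f$ in the RKHS that solves the pair has $\|f\|_{\mathcal H}\ge e^{\kappa}$.*

*(b) For every $\Phi:\mathcal X\to\mathbb R^D$ with $D\le e^\kappa$, with probability at least $1-e^{-\kappa}$, the convex hulls of $\Phi(\mathcal C_\epsilon(x))$ and $\Phi(\mathcal C_\epsilon(y))$ intersect.*

For constant $\epsilon$, and even for $\epsilon=(\log N)^{-A}$ with $A$ fixed, we have $\kappa\ge N^{c'/\log\log N}$ for some $c'>0$. The bound $e^\kappa$ then exceeds every quasi-polynomial in $N$.

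The law of the pair does not depend on $\Phi$, so pretraining on unlimited data from this family of tasks does not help. Part (b) covers finite scattering transforms, random features, tangent features of finite networks and linear probes of frozen networks. Applied to monomials, it also excludes polynomial classifiers of degree $o(\kappa/\log N)$ on polynomially many features.

**Idea of the proof.** The templates are nested periodic textures, described by one phase for each node of a tree. A small deformation shifts the phases of a node and of its children together. Changing the root phase alone gives a well separated template. A Fourier character that detects this change and survives random deformations must involve several children of each internal node it involves. It therefore involves many leaves, and noise damps it exponentially. This gives (a). For (b), we show that in low dimension a separating hyperplane would have a non-negligible average margin after a change of coordinates, which contradicts (a).

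### 2.3 Upper bounds by hierarchical matching

The same tasks are easy for a network whose early layers may adapt.

**Theorem 2 (Adapting the first layer).** *There is an absolute constant $c>0$ such that, for large $N$ and $\epsilon\le c/(\log N)^2$, one convolutional architecture solves every well separated pair of resolution $N$. It reads $O(N^2)$ pixel averages, uses ReLUs and max pooling across channels, and has $O(\log N)$ layers and $O(N^2\log^4N)$ channels. Only its first-layer biases depend on the pair.*

Subsampling this network gives a kernel.

**Theorem 3 (A kernel upper bound).** *There is an absolute constant $C$ such that, for large $N$ and $e^{-\sqrt{\log N}}\le\epsilon\le(\log N)^{-5}$, there is a representation $\Phi:\mathcal X\to\mathbb R^D$ with $\|\Phi\|=1$ that solves every well separated pair with norm at most $B$, where*
$$
\log\log\max(B,D)\le C\,\frac{\log N\,\log\log N}{\log(1/\epsilon)} .
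$$

### 2.4 Combining upper and lower bounds

At $\epsilon=(\log N)^{-3}$, Theorems 1 and 2 both apply. Adapting only the first-layer biases requires polynomial size. Adapting only the last layer requires width $\exp(N^{c'/\log\log N})$, whatever the rest of the network computes.

Let $B^*$ be the infimum of the norms, and $D^*$ the least dimension, with which a single representation can solve all well separated pairs. Theorems 1 and 3 give the following.

**Corollary 4.** *Fix $a\in(0,1/2]$ and let $\epsilon=\exp(-(\log N)^a)$. Then both $\log\log B^*$ and $\log\log D^*$ are $\Theta\big((\log N)^{1-a}\log\log N\big)$.*

For $\epsilon=(\log N)^{-A}$ with $A\ge5$ a gap remains: both $B^*$ and $D^*$ lie between $\exp(N^{c'/\log\log N})$ and $\exp(N^{C/A})$.

## 3 Theoretical Consequences and Insights

In this section, we return to the regularization strategies and to the generative models discussed by Bietti et al. (2019).

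### 3.1 Penalties and robust optimization

Adversarial, gradient and deformation penalties are all controlled by two stability constants. On our tasks these constants can be kept bounded.

**Proposition 5 (Stable solutions exist).** *For $\epsilon\le1/200$, every well separated pair is solved by a function $f$ such that*
$$
|f(z)-f(z')|\le50\,\|z-z'\|_2,\qquad |f(z_\tau)-f(z)|\le400\,\|\nabla\tau\|_\infty
$$
*for all $z,z'\in\mathcal X$ and all $\tau$ with $\|\nabla\tau\|_\infty\le1/3$.*

By Theorem 1, every solution in the RKHS typically has norm at least $e^\kappa$. The penalties can therefore underestimate the norm needed for a task by a nearly exponential factor, and no change of kernel repairs this. Margin bounds of order $\|f\|_{\mathcal H}/\sqrt n$ are then vacuous until the sample size $n$ is of order $e^{2\kappa}$.

Adversarial training is affected in the same way. For a convex 1-Lipschitz loss $\ell$, Jensen's inequality and Theorem 1(a) give
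$$
\tfrac12\sup_{z\in\mathcal C_\epsilon(x)}\ell(f(z))+\tfrac12\sup_{z\in\mathcal C_\epsilon(y)}\ell(-f(z))\ \ge\ \ell(0)-\tfrac12e^{-\kappa}\|f\|_{\mathcal H}.
$$
In the setting of part (b), the left side is at least $\ell(0)$ for every affine function of the features. The zero predictor is then optimal.

### 3.2 Generative adversarial networks

The quantity in Theorem 1(a) is the maximum mean discrepancy (MMD) between $P_x$ and $P_y$. By Proposition 5, their Wasserstein-1 distance in $L^2$ is at least $1/25$, and this is witnessed by a deformation-stable discriminator. Thus every MMD, including those built from hierarchical kernels, nearly identifies two distributions that a stable discriminator separates perfectly.

### 3.3 Scope of the results

Our templates are synthetic textures and the bounds are asymptotic, so they do not describe natural images at practical resolutions. The proof uses both deformations and additive noise. Part (a) does not exclude separation with a tiny margin in infinite dimension. Part (b) does not exclude classifiers with a small positive error under a particular distribution.

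## References

- Andoni, A. and Krauthgamer, R. The computational hardness of estimating edit distance. *SIAM J. Comput.*, 2010.
- Andoni, A., Krauthgamer, R., and Onak, K. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.
- Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- Bietti, A. and Mairal, J. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
- Bietti, A., Mialon, G., Chen, D., and Mairal, J. A kernel perspective for regularizing deep neural networks. *ICML*, 2019.
- Bruna, J. and Mallat, S. Invariant scattering convolution networks. *IEEE TPAMI*, 2013.
- DiCarlo, J. J. and Cox, D. D. Untangling invariant object recognition. *Trends Cogn. Sci.*, 2007.
- Felzenszwalb, P. and Huttenlocher, D. Pictorial structures for object recognition. *IJCV*, 2005.
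- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Getter, M. and Trapasso, S. I. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
- Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- Krauthgamer, R. and Rabani, Y. Improved lower bounds for embeddings into $L_1$. *SIAM J. Comput.*, 2009.
- Langer, S. and Schmidt-Hieber, J. A statistical analysis of an image classification problem. arXiv:2206.02151, 2022.
- Mallat, S. Group invariant scattering. *Comm. Pure Appl. Math.*, 2012.
- Mallat, S. Understanding deep convolutional networks. *Phil. Trans. R. Soc. A*, 2016.
- Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
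- OpenAI. Edit distance in $\ell_1$: matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026a.
- OpenAI. Tree constructions for the $\ell_1$ distortion of binary edit distance. Preprint, github.com/openai/math, 2026b.
- Ostrovsky, R. and Rabani, Y. Low distortion embeddings for edit distance. *J. ACM*, 2007.
- Razborov, A. and Sherstov, A. The sign-rank of AC$^0$. *SIAM J. Comput.*, 2010.
- Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

---

# Appendix

Appendix A constructs the hard templates and establishes their geometric properties. Appendix B proves Theorem 1, Appendix C proves Theorems 2 and 3, and Appendix D proves Proposition 5. Throughout, $N$ exceeds a sufficiently large absolute constant, and $\log$ is the natural logarithm.

## A Details on the Hard Templates

### A.1 Construction

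**Parameters.** Let $L=\log N$, so that $\log L\le\lambda\le2\sqrt L$. Set
$$
m=\lceil150\log_2N\rceil,\qquad r=2+\Big\lfloor\frac{\lambda}{\log L}\Big\rfloor,\qquad R=m^{4r},
$$
$$
\eta=\frac{\epsilon^2}{64L},\qquad T=\Big\lceil\frac R{\eta^2}\Big\rceil,\qquad h=\Big\lfloor\frac{L}{2\log(mT)}\Big\rfloor .
$$
Then $r\le m$, $m^2\le T$, $\log(mT)=O(\lambda)$, $1\le h\le L$ and $(mT)^h\le\sqrt N$. The number $k=r^h$ satisfies
$$
\log k\ \ge\ c_0\,\frac L\lambda\,\log\Big(2+\frac\lambda{\log L}\Big)\tag{1}
$$
for an absolute constant $c_0>0$.

**Phases.** Take the complete $m$-ary tree of height $h$, with root $o$ and $n=m^h$ leaves. The children of $v$ are $v_1,\dots,v_m$. Let $\mathcal P$ be the set of the first $m+1$ primes, all of which are at most $m^2$. Give the root any prime $p_o\in\mathcal P$. Recursively, give the children of $v$ the $m$ distinct primes of $\mathcal P\setminus\{p_v\}$. Let
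$$
G=\prod_v\mathbb Z/p_v\mathbb Z,
$$
where the product is over all nodes, and let $e_v$ be the generator of coordinate $v$.

**Leaf waveforms.** A *leaf label* is a pair $(v,\sigma)$ with $v$ a leaf and $\sigma\in\mathbb Z/p_v\mathbb Z$. There are at most $m^{h+2}\le N$ of them. We shrink this alphabet by a Reed–Solomon coding step.

Given an alphabet of size $A$, let $d=\lceil\log_2A\rceil$ and choose a prime $q\in[100d,200d]$. Assign to the labels distinct polynomials of degree less than $d$ over $\mathbb F_q$. Cut an interval whose label has polynomial $\pi$ into $q$ equal *cells*, labeled $(i,\pi(i))$ for $i\in\mathbb F_q$. Two distinct labels then have fewer than $q/100$ cell labels in common.

Apply this step twice, with primes $q_1=O(\log N)$ and $q_2=O(\log\log N)$. Number the final labels $1,\dots,q_2^2$. On a final cell with label $a$, put the wave $\sin(2\pi\,128^a\,t)$, where $t\in[0,1]$ is the local coordinate of the cell.

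Each leaf label $(v,\sigma)$ now has a waveform $s_{v,\sigma}:[0,1]\to[-1,1]$. It vanishes at both ends, and its Lipschitz constant is at most $2\pi q_1q_2\,128^{q_2^2}\le\sqrt N$.

**Recursion.** Fix $\theta\in G$, and set $s^\theta_{v,\sigma}=s_{v,\sigma}$ for leaves. For an internal node $v$ and a *state* $\sigma\in\mathbb Z/p_v\mathbb Z$, define $s^\theta_{v,\sigma}$ on $[0,T]$ as follows, and then rescale it to $[0,1]$.

- For each integer $j\equiv\sigma\pmod{p_v}$ with $0\le j/p_v\le T-1$, call the interval $[j/p_v,\ j/p_v+1)$ *group $j$*.
- Cut group $j$ into $m$ equal parts. Fill part $i$ with a rescaled copy of $s^\theta_{v_i,\sigma'}$, where $\sigma'=j+\theta_{v_i}\bmod p_{v_i}$.
- Set the signal to zero outside the groups. This *blank* region has relative length at most $1/T$.

Let $s^\theta=s^\theta_{o,\theta_o}$, extended periodically, and let $x^\theta(u_1,u_2)=s^\theta(u_1)$. Its Lipschitz constant is at most $(mT)^h\sqrt N\le N$, so $x^\theta$ is a template of resolution $N$.

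A copy of some $s^\theta_{v,\sigma}$ inside $s^\theta$ is called a *block* of node $v$ and state $\sigma$. All blocks of a given depth have the same length. The blank regions have total measure at most $h/T$. The blocks of any one leaf have total measure at most $1/n$.

### A.2 Changing the root phase

**Lemma 6.** *For every $\theta\in G$, the pair $(x^\theta,x^{\theta+e_o})$ is well separated.*

*Proof.* Let $\|\nabla\tau\|_\infty\le1/2$ and fix $u_2$. The map $\phi(u)=u-\tau_1(u,u_2)$ commutes with integer translations and has slopes in $[1/2,3/2]$. It suffices to show that
$$
\int_0^1\big(s^{\theta+e_o}(u)-s^\theta(\phi(u))\big)^2du\ge\tfrac1{100},
$$
since we can then integrate over $u_2$.

We locate $u$ among the blocks of $s^{\theta+e_o}$, and $\phi(u)$ among those of $s^\theta$. We repeatedly use the fact that the image under $\phi$ of an interval of length $\ell$ meets at most three disjoint intervals of length $\ell$.

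*Step 1: most points see different leaf labels.* The set where $u$ or $\phi(u)$ is blank has measure at most $3h/T\le0.02$. Discard it. Say that $u$ is *synchronized at depth $l$* if $u$ and $\phi(u)$ lie in depth-$l$ blocks with the same node and the same state. No point is synchronized at depth $0$.

Suppose that $u$ is first synchronized at depth $l\ge1$, at a node $v_i$. At depth $l-1$, both points lie in blocks of node $v$, with different states. Their groups $j$ and $j'$ therefore satisfy $0<|j-j'|<T^2$. The two signals have the same phase $\theta_{v_i}$, so synchronization means that $p_{v_i}$ divides $j-j'$. For a given pair of groups, this holds for at most $2\log_2T$ indices $i$.

The image of a group meets at most three groups of the same depth. Hence the points first synchronized at depth $l$ have measure at most $6\log_2T/m$. Summing over $l$ gives at most
$$
6h\log_2T/m\le3\log_2N/m\le0.02.
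$$

*Step 2: most points see different final labels.* In each coding step, consider the points whose two labels differ before the step and agree after it. By the same count, they have measure at most $3/100$. So, on a set of measure at least $0.9$, the points $u$ and $\phi(u)$ lie in final cells with different labels.

*Step 3: different labels give different values.* This set is a union of intervals on which both cells are fixed, with at most three intervals per final cell. On each interval, call the wave with the larger label *fast*. Cut the interval into full periods of the fast wave, viewed as a function of $u$, and discard the last incomplete period. This discards total measure at most $6/128^2<0.001$.

On a full period $I$, the phase of the slow wave changes by at most $4\pi/128<0.1$. The slow wave is thus at most $0.1$ throughout $I$, or at least $-0.1$ throughout $I$. Consider the first case, the second being symmetric. The fast wave is at least $1/2$ on a third of its phase range. The slopes of $\phi$ differ by a factor of at most three, so this happens on at least a ninth of $I$.

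The integral is therefore at least $0.899\cdot(0.4)^2/9>1/100$. ∎

### A.3 Moves that stay in the class

For an internal node $v$, define $d_v=e_{v_1}+\dots+e_{v_m}-e_v\in G$.

**Lemma 7.** *Let $g=\sum_va_vd_v+g'$, where the $a_v$ are integers in $[0,R]$ and $g'$ is supported on at most $\epsilon^2n/16$ leaves. Then $x^{\theta+g}\in\mathcal C_\epsilon(x^\theta)$ for every $\theta\in G$.*

*Proof.* Let $g_l$ be the sum of $a_vd_v$ over the nodes of depth $l$. Adding $g_l$ to any $\theta$ does not move the blocks of depth $l$.

Consider such a block, with node $v$, in its coordinate $t\in[0,T]$. Its state changes from $\sigma$ to $\sigma-a_v$, and the phases of its children increase by $a_v$. Thus its new group $j$ has the same content as its old group $j+a_v$. For $1\le t\le T-R-1$, the new signal at $t$ equals the old signal at $t+a_v/p_v$.

On each block of depth $l$, define
$$
\phi_l(t)=t+\frac{a_v}{p_v}\min\Big(1,\ \frac{t}{\eta T},\ \frac{T-t}{\eta T}\Big),
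$$
and let $\phi_l$ be the identity elsewhere. Since $\eta T\ge R/\eta\ge R+1$, we have $|\phi_l'-1|\le\eta$. Moreover, $s^{\theta+g_l}=s^\theta\circ\phi_l$ outside a set of measure $2\eta$.

Apply this successively for $l=0,\dots,h-1$, and put $\phi=\phi_0\circ\dots\circ\phi_{h-1}$. Since $h\eta\le\epsilon^2/64$, we have $|\phi'-1|\le2h\eta\le\epsilon$. As $\phi(0)=0$, we also have $|\phi(u)-u|\le\epsilon$.

The signals $s^{\theta+\sum_lg_l}$ and $s^\theta\circ\phi$ agree outside a set of measure at most
$$
2h\eta(1-\eta)^{-h}\le4h\eta\le\epsilon^2/16.
$$
Their $L^2$ distance is thus at most $\epsilon/2$. Adding $g'$ changes the signal on a set of measure at most $\epsilon^2/16$, which costs another $\epsilon/2$. The deformation $\tau(u)=(u_1-\phi(u_1),0)$ proves the claim. ∎

## B Details on the Lower Bounds

### B.1 The class distributions

**Random deformations.** For each subset $S\subset\mathcal P$ of size $r$, draw an independent uniform integer in $\{0,\dots,\prod_{p\in S}p-1\}$. Let $a$ be the sum of these integers. Then $0\le a\le(m+1)^rm^{2r}\le R$. Take independent copies $a_v$ of $a$ for the internal nodes, and set $g^{\rm def}=\sum_va_vd_v$.

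The characters of $G$ are $\chi_\xi(\theta)=\exp(2\pi i\sum_v\xi_v\theta_v/p_v)$, for $\xi\in G$. Call a node $v$ *active* if $\xi_v\ne0$. Let $|\xi|$ be the number of active *leaves*, and put $\alpha(\xi)=\mathbb E\chi_\xi(g^{\rm def})$.

**Lemma 8.** *Suppose that $\xi\neq0$ and $\alpha(\xi)\ne0$. Then $|\xi|\ge1$. If the root is active, then $|\xi|\ge k$.*

*Proof.* We have $\alpha(\xi)=\prod_v\mathbb Ee^{2\pi ia\zeta_v}$, where
$$
\zeta_v=\sum_{i=1}^m\frac{\xi_{v_i}}{p_{v_i}}-\frac{\xi_v}{p_v}.
$$
Suppose that an internal node $v$ is active and has fewer than $r$ active children. Then $\zeta_v$ is a sum of between $1$ and $r$ non-integer fractions with distinct prime denominators. So $\zeta_v$ is not an integer, while $\zeta_v\prod_{p\in S}p$ is an integer for some $S$ of size $r$. The summand of $a$ indexed by $S$ then makes $\mathbb Ee^{2\pi ia\zeta_v}$ vanish, a contradiction.

Hence every active internal node has at least $r$ active children. Both claims follow. ∎

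**Random noise.** Set
$$
\nu=\frac{\epsilon^2}{32},\qquad J=\Big\lfloor\frac{\nu k}{20}\Big\rfloor,\qquad J_0=\Big\lfloor\frac{\nu n}{J}\Big\rfloor,\qquad t=\frac{J_0}n .
$$
By (1), the ratio $\log k/\lambda$ tends to infinity with $N$, uniformly in $\epsilon$. Indeed, if $\lambda\le L^{1/4}$ then $L/\lambda^2\ge\sqrt L$. Otherwise $L/\lambda^2\ge1/4$ and the last logarithm in (1) diverges.

Since $1/\nu\le32e^{2\lambda}$, it follows that $\sqrt{\nu J}/4\ge k^{1/4}$. Taking $c=c_0/4$ in Theorem 1, we get
$$
\kappa\le\tfrac14\sqrt{\nu J}\le J,\qquad \frac{\nu}{2J}\le t\le\frac\nu J\le\frac14,\tag{2}
$$
where the bounds on $t$ use $n\ge k$. Also, $\kappa$ tends to infinity with $N$, uniformly in $\epsilon$.

A *noise step* picks a uniformly random leaf and adds a uniformly random element to its phase. Let $g^{(j)}$ be $g^{\rm def}$ plus $jJ_0$ independent noise steps. Then
$$
\mathbb E\chi_\xi(g^{(j)})=\alpha(\xi)\,\beta(\xi)^j,\qquad\text{where }\ \beta(\xi)=(1-|\xi|/n)^{J_0}\in[0,e^{-t|\xi|}].\tag{3}
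$$

Let $g=g^{(j)}$, with $j$ uniform in $\{J,\dots,2J\}$. It uses at most $2JJ_0\le\epsilon^2n/16$ noise steps, so Lemma 7 applies to it.

**The random task.** Draw $\theta$ uniformly in $G$, and take $x=x^\theta$ and $y=x^{\theta+e_o}$. Let $P_x$ and $P_y$ be the laws of $x^{\theta+g}$ and $x^{\theta+e_o+g}$ given $\theta$. By Lemmas 6 and 7, the pair is well separated and these laws are supported on its two classes.

### B.2 Proof of Theorem 1(a)

Let $\Psi$ be any map from $G$ to the unit ball of a Hilbert space, and put $\mu(\theta)=\mathbb E_g\Psi(\theta+g)$. Parseval's identity gives
$$
\mathbb E_\theta\|\mu(\theta)-\mu(\theta+e_o)\|^2=\sum_\xi\|\widehat\Psi(\xi)\|^2\,|\mathbb E\chi_\xi(g)|^2\,|1-\chi_\xi(e_o)|^2 .
$$
A term vanishes unless the root is active and $\alpha(\xi)\ne0$. In that case Lemma 8, (2) and (3) give
$$
|\mathbb E\chi_\xi(g)|\le e^{-Jtk}\le e^{-\nu k/2}\le e^{-10J}.
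$$
The sum is thus at most $4e^{-20J}$. By Markov's inequality,
$$
\mathbb P_\theta\big(\|\mu(\theta)-\mu(\theta+e_o)\|>e^{-5J}\big)\le4e^{-10J}.\tag{4}
$$
Taking $\Psi(\theta)=\Phi(x^\theta)$ and using $J\ge\kappa$ proves the first claim. If $f$ solves the pair, then
$$
2\le\mathbb E_{P_x}f-\mathbb E_{P_y}f\le e^{-\kappa}\|f\|_{\mathcal H},
$$
which proves the second. ∎

### B.3 Proof of Theorem 1(b)

We use one published result.

> **Forster's theorem** (Forster, 2002, Theorem 4.1). Let $\psi_1,\dots,\psi_M\in\mathbb R^{d}$, with $M\ge d$, be such that any $d$ of them are linearly independent. Then there is an invertible matrix $W$ for which the unit vectors $\psi_i'=W\psi_i/\|W\psi_i\|$ satisfy $\frac1M\sum_i\psi_i'\psi_i'^\top=I/d$.

The next lemma lets us simulate the uniform distribution on $G$ with a signed combination of small noise levels.

**Lemma 9.** *There is a polynomial $A(\beta)=\sum_{j=J}^{2J}c_j\beta^j$ such that*
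$$
A(1)=1,\qquad \sum_j|c_j|\le e^{2J},\qquad |A(\beta)|\le2e^{-\sqrt{\nu J/2}}\ \text{ for }\beta\in[0,e^{-t}].
$$

*Proof.* Let $C_J$ be the Chebyshev polynomial of degree $J$, and set
$$
A(\beta)=\beta^J\,\frac{C_J(2e^t\beta-1)}{C_J(2e^t-1)} .
$$
For $\beta\in[0,e^{-t}]$, the numerator has modulus at most one. The denominator is at least
$$
C_J(1+2t)\ge\tfrac12(1+2\sqrt t)^J\ge\tfrac12e^{J\sqrt t},
$$
and $J\sqrt t\ge\sqrt{\nu J/2}$ by (2). This gives the last bound.

All roots of $\beta\mapsto C_J(2e^t\beta-1)$ are positive, so its coefficients alternate in sign. The sum of their moduli is therefore $|C_J(-2e^t-1)|\le(4e^t+2)^J\le e^{2J}$, using $t\le1/4$. The denominator is at least one, which gives the second bound. ∎

**Normalizing the features.** Let $D'=D+1\le2e^\kappa$, and put $\Psi(\theta)=(\Phi(x^\theta),1)\in\mathbb R^{D'}$. Let $S_g\subset G$ be the support of $g$. Let $\Theta$ be the set of $\theta$ for which the two convex hulls in Theorem 1(b) are disjoint. For each $\theta\in\Theta$, the hulls of the two finite supports are disjoint as well, so there is a vector $w_\theta$ such that
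$$
\langle w_\theta,\Psi\rangle>0\ \text{ on }\theta+S_g,\qquad\langle w_\theta,\Psi\rangle<0\ \text{ on }\theta+e_o+S_g.\tag{5}
$$

These are finitely many strict inequalities. We may therefore perturb the vectors $\Psi(\theta)$ into general position while preserving all of them. Since $|G|\ge2^n\ge D'$, Forster's theorem applies. Replace $\Psi$ by $W\Psi/\|W\Psi\|$, and $w_\theta$ by the unit vector in the direction of $W^{-\top}w_\theta$. This preserves (5), and now
$$
\|\Psi(\theta)\|=1,\qquad \mathbb E_\theta\,\Psi(\theta)\Psi(\theta)^\top=I/D'.
$$

**A typical class spreads in every direction.** Put $F=\Psi\Psi^\top$, which has Frobenius norm one. Define
$$
F_j(\theta)=\mathbb EF(\theta+g^{(j)}),\qquad Z(\theta)=\sum_{j=J}^{2J}c_jF_j(\theta).
$$
By (3), $\widehat Z(\xi)=\alpha(\xi)A(\beta(\xi))\widehat F(\xi)$. At $\xi=0$ this equals $I/D'$. For $\xi\ne0$, Lemma 8 shows that $\alpha(\xi)=0$ or $\beta(\xi)\le e^{-t}$. Lemma 9 and Parseval's identity thus give
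$$
\mathbb E_\theta\|Z(\theta)-I/D'\|_F^2\le4e^{-\sqrt{2\nu J}}.
$$
By Markov's inequality and (2),
$$
\mathbb P_\theta\Big(\|Z(\theta)-I/D'\|_F>\frac1{2D'}\Big)\le16D'^2e^{-\sqrt{2\nu J}}\le64e^{-3\kappa}.\tag{6}
$$

**Conclusion.** Apply (4) to the normalized map $\Psi$. Suppose that some $\theta\in\Theta$ avoids the events in both (4) and (6), and write $w=w_\theta$. The matrices $F_j(\theta)$ are positive semidefinite, so
$$
\frac1{2D'}\le w^\top Z(\theta)w\le e^{2J}\sum_{j=J}^{2J}w^\top F_j(\theta)w=e^{2J}(J+1)\,\mathbb E_g\langle w,\Psi(\theta+g)\rangle^2 .
$$
By (5), the inner product on the right lies in $(0,1]$, and $\langle w,\mu(\theta+e_o)\rangle<0$. Hence
$$
\mathbb E_g\langle w,\Psi(\theta+g)\rangle^2\le\langle w,\mu(\theta)\rangle\le\langle w,\mu(\theta)-\mu(\theta+e_o)\rangle\le e^{-5J}.
$$
Together these give $e^{3J}\le2D'(J+1)\le4e^J(J+1)$, which is false for $J\ge2$. Therefore
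$$
\mathbb P(\theta\in\Theta)\le4e^{-10J}+64e^{-3\kappa}\le e^{-\kappa}.\qquad∎
$$

## C Details on the Upper Bounds

This appendix does not use the notation of Appendices A and B.

### C.1 A hierarchical matching cost

Fix an integer $b\ge2$, and set
$$
H=\lceil\log_b(16000N)\rceil,\quad M=b^H,\quad\gamma=\frac1{2000},\quad\omega=\frac\gamma{8H},\quad\rho=\frac\omega{4H}.
$$
Assume that $\epsilon b\le\rho/3$. In particular, $\epsilon+4N/M\le\gamma$.

Divide the torus into $b$-adic squares $Q$ of depths $0,\dots,H$, with lower left corners $c_Q$. The squares of depth $H$ are the *pixels*. Let $\bar z$ be the image that equals the mean $\bar z_Q$ of $z$ on each pixel $Q$. Let $\Gamma\subset\mathbb T^2$ be the square grid of step $1/(M\lceil4/\rho\rceil)$.

Fix a template $x$. For $p\in\Gamma$ and a pixel $Q$, put $E_Q(p)=|\bar z_Q-x(p)|$. For a square $Q$ of depth $l<H$, put
$$
E_Q(p)=\frac1{b^2}\sum_{Q'\text{ child of }Q}\ \min\big\{E_{Q'}(p'):\ p'\in\Gamma,\ |p'-p-c_{Q'}+c_Q|\le\rho b^{-l-1}\big\},\tag{7}
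$$
where distances are taken on the torus. Finally, let $E(z)=\min_pE_{\mathbb T^2}(p)$.

Equivalently, $E(z)$ is the least value of $M^{-2}\sum_{\text{pixels }Q}|\bar z_Q-x(p_Q)|$ over all assignments $Q\mapsto p_Q\in\Gamma$ that obey the constraints in (7).

**Lemma 10.** *If $(x,y)$ is well separated, then $E\le\gamma$ on $\mathcal C_\epsilon(x)$ and $E\ge3\gamma$ on $\mathcal C_\epsilon(y)$.*

*Proof.* Let $z\in\mathcal C_\epsilon(x)$, with deformation $\tau$. Take $p_Q$ to be a point of $\Gamma$ nearest to $c_Q-\tau(c_Q)$. The constraints hold because
$$
\sqrt2\,\epsilon b^{-l}+\frac{\sqrt2\,\rho}{4M}\le\rho b^{-l-1}.
$$
For $u$ in a pixel $Q$, we have $|u-\tau(u)-p_Q|\le2/M$. Hence $E(z)\le\epsilon+2N/M\le\gamma$.

Now let $z\in\mathcal C_\epsilon(y)$, with deformation $\tau^0$, and take an optimal assignment. Lift the shifts $t_Q=c_Q-p_Q$ to $\mathbb R^2$, starting from the root. We can do so with $|t_Q-t_{Q^+}|\le\rho b^{-l}$ whenever $Q$ has depth $l\ge1$ and parent $Q^+$. Define
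$$
\tau'(u)=t_{\mathbb T^2}+\sum_{l=1}^H\ \sum_{Q\text{ of depth }l}(t_Q-t_{Q^+})\,\min\Big(1,\ \frac{\operatorname{dist}(u,Q^c)}{\omega b^{-l}}\Big).
$$
At each depth, the summands live on disjoint squares and vanish on their boundaries. Hence $\|\nabla\tau'\|_\infty\le H\rho/\omega=1/4$.

Outside a set of measure $4H\omega$, we have $\tau'=t_Q$ on each pixel $Q$. Therefore
$$
\|\bar z-x_{\tau'}\|_1\le E(z)+2N/M+8H\omega.
$$
We also have $\|y_{\tau^0}-\bar z\|_1\le\epsilon+2N/M$. It follows that $\|y_{\tau^0}-x_{\tau'}\|_1\le E(z)+2\gamma$.

Let $\phi=\mathrm{id}-\tau^0$ and $\tau=(\tau'-\tau^0)\circ\phi^{-1}$. Then $x_\tau\circ\phi=x_{\tau'}$, and $\|\nabla\tau\|_\infty\le(1/4+\epsilon)/(1-\epsilon)\le1/2$. The Jacobian of $\phi$ is at most two, so
$$
\tfrac1{100}\le\|x_\tau-y\|_2^2\le2\|x_\tau-y\|_1\le4\,(E(z)+2\gamma).
$$
This gives $E(z)\ge3\gamma$. ∎

### C.2 Proof of Theorem 2

Take $b=2$. The condition $\epsilon b\le\rho/3$ holds when $\epsilon\le c/(\log N)^2$. By Lemma 10, the function $2-E/\gamma$ solves the pair.

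View $p\in\Gamma$ as a channel index. The values $|\bar z_Q-x(p)|$ are sums of two ReLUs applied to a $1\times1$ convolution with biases $\pm x(p)$. Each step of (7) is a min pooling across channels, followed by a $2\times2$ convolution of stride two, and neither depends on $x$. Min pooling is max pooling up to signs. There are $O(H)=O(\log N)$ layers and at most $2|\Gamma|=O(N^2\log^4N)$ channels. ∎

### C.3 Proof of Theorem 3

Take $b=\lfloor\epsilon^{-1/2}\rfloor$. Then $H=O(\log N/\log(1/\epsilon))$ and $\log|\Gamma|=O(\log N)$. The condition $\epsilon b\le\rho/3$ holds because $\epsilon b\le(\log N)^{-5/2}$ and $H\le\log N$. Let
$$
q=\lceil32H^2\log(2|\Gamma|)/\gamma^2\rceil=O(\log^3N).
$$

Draw a random tree $\mathsf T$ of squares. Starting from the root, each retained square of depth less than $H$ draws $q$ children independently and uniformly. Repeated draws count as separate copies. Round the $q^H$ sampled pixel values to the nearest multiple of $\gamma/2$, which leaves $V=8001$ possible values for each. Let $\widehat E_Q$ and $\widehat E$ be computed by (7) from these rounded values, with averages taken over the sampled children.

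Let $\delta_l$ be the maximum of $\mathbb E\max_p|\widehat E_Q(p)-E_Q(p)|$ over the squares $Q$ of depth $l$. Rounding gives $\delta_H\le\gamma/4$. Minima and averages are non-expansive for the supremum norm, and the terms in (7) lie in $[0,2]$. Hoeffding's maximal inequality therefore gives
$$
\delta_l\le\delta_{l+1}+\sqrt{2\log(2|\Gamma|)/q}\le\delta_{l+1}+\frac{\gamma}{4H}.
$$
Hence $|\mathbb E\widehat E(z)-E(z)|\le\gamma/2$ for every $z$. By Lemma 10, the function $f(z)=\mathbb E[4-2\widehat E(z)/\gamma]$ solves the pair.

Index the coordinates of $\Phi$ by pairs $(\mathsf T,\mathsf v)$, where $\mathsf v$ is a list of $q^H$ rounded values, and set
$$
\Phi(z)_{\mathsf T,\mathsf v}=\sqrt{\mathbb P(\mathsf T)}\ \mathbf 1\{\text{the rounded values of }z\text{ on }\mathsf T\text{ equal }\mathsf v\}.
$$
This map has norm one and does not depend on the pair. Since $\widehat E$ is a function of $(\mathsf T,\mathsf v)$, we have $f=\langle w,\Phi\rangle$ with $w_{\mathsf T,\mathsf v}=\sqrt{\mathbb P(\mathsf T)}\,(4-2\widehat E(\mathsf T,\mathsf v)/\gamma)$. Thus $\|w\|^2\le(4/\gamma)^2V^{q^H}$.

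The tree is determined by at most $2q^H$ draws, so $D\le b^{4q^H}V^{q^H}$. Both $\log\log B$ and $\log\log D$ are therefore $O(H\log\log N)$. ∎

## D Details on Stable Solutions

*Proof of Proposition 5.* Define
$$
\Delta(z)=\inf_\tau\big(\|z-x_\tau\|_2+\|\nabla\tau\|_\infty\big).
$$
This function is 1-Lipschitz for the $L^2$ norm and takes values in $[0,2]$.

Let $\sigma$ be a deformation with $t=\|\nabla\sigma\|_\infty\le1/2$. For any $\tau$, we have $(x_\tau)_\sigma=x_{\tau''}$, where $\tau''=\sigma+\tau\circ(\mathrm{id}-\sigma)$ satisfies $\|\nabla\tau''\|_\infty\le t+(1+t)\|\nabla\tau\|_\infty$. A change of variables gives $\|z_\sigma-(x_\tau)_\sigma\|_2\le\|z-x_\tau\|_2/(1-t)$. Hence
$$
\Delta(z_\sigma)\le t+\frac{\Delta(z)}{1-t}\le\Delta(z)+5t .
$$
If $t\le1/3$, the inverse deformation has Lipschitz constant at most $3t/2\le1/2$. Applying the same inequality to it gives $|\Delta(z_\sigma)-\Delta(z)|\le8t$.

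On $\mathcal C_\epsilon(x)$, we have $\Delta\le2\epsilon\le0.01$. Since the pair is well separated, $\Delta(y)\ge0.1$. Thus $\Delta\ge0.1-9\epsilon\ge0.055$ on $\mathcal C_\epsilon(y)$. The function $f=3/2-50\Delta$ has all the required properties. ∎
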